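\documentclass[oribibl]{llncs}

\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\w}{\omega}
\newcommand{\X}{\mathcal{X}}
\newcommand{\NP}{\textit{NP}}
\newcommand{\RP}{\textit{RP}}
\newcommand{\PP}{\textit{PP}}
\newcommand{\BIS}{\#\mathrm{BIS}}
\newcommand{\NAND}{\mathrm{NAND}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\IMP}{\mathrm{IMP}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\odds}{\mathrm{odds}}
\newcommand{\Reg}{\mathcal{R}}

\title{The Complexity of Campaigning\\ in a Restricted Language}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In ``The Complexity of Campaigning'', Siler, Miles and Goldsmith prove that computing an expected-value voter's utility for a propositional platform is $\#P$-complete under Turing reductions. We strengthen this theorem in two directions. First, any platform, given with one of its models, can be translated in polynomial time into monotone 2-CNF so that the translated voter has \emph{exactly} the same utility. The same holds for every finite Boolean constraint language that is not affine, closed under negation, or implicative. Second, assuming $\NP\neq\RP$, we find the optimal normalized additive error of polynomial-time estimates. For every finite Boolean language it is $0$, $1/2$ or $1$. We determine which, except that for implicative languages it is $0$ if $\BIS$ has an FPRAS and $1$ otherwise. For monotone 2-CNF with each variable in at most $\Delta$ statements it is an explicit constant, about $0.373$ when $\Delta=6$.
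\end{abstract}

\section{Introduction}

Is a candidate who makes only simple promises easy to judge? If not, can a voter at least form a rough opinion? In the model of Dean and Parikh \cite{dp}, a platform is a set of propositional statements about the issues, and an \emph{expected-value voter} averages a linear utility over the worlds that satisfy them. Siler, Miles and Goldsmith \cite{smg} prove that computing this average is $\#P$-complete under Turing reductions. Their reduction uses unrestricted formulas and combines two exact utility values. They propose restricted platforms, such as Horn formulas, as a subject for further work.

Much is known about neighboring problems. Exact and approximate model counting have been classified for all finite Boolean constraint languages \cite{ch,dgj}. Inference is hard for very restricted formulas \cite{roth}, and conditional probabilities in Bayesian networks are hard to estimate with any nontrivial additive error \cite{dl}. Bannach et al.\ \cite{bdgh} recover any $\#P$ function from one monotone 2-CNF count followed by postprocessing. Simple spin systems can also simulate arbitrary ones up to a small error \cite{bdgjm,dc}.

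The best-understood case is that of independent sets in graphs of maximum degree $\Delta$. Marginal probabilities have an approximation scheme for $\Delta\le5$ \cite{weitz}, and have none for $\Delta\ge6$ unless $\NP=\RP$ \cite{sly,bgs}. The average size of an independent set, which corresponds to a voter who weighs all issues equally, is hard to compute \cite{sss} and to approximate \cite{gsv20,gsv22}. These results locate the onset of hardness, but do not say how large an error is unavoidable beyond it.

We prove three results. The first is a completeness theorem with \emph{no error and no postprocessing}. An arbitrary platform with a known model, and a voter, can be replaced by a platform in a fixed restricted language, and a voter, with the same utility. This works for every finite Boolean language that is not affine, closed under negation, or implicative. The second gives, if $\NP\ne\RP$, the optimal error of estimation for every finite Boolean language. In the implicative case the answer depends on the open complexity of $\BIS$. The third gives, under the same assumption, the optimal error for marginals of independent sets at every degree bound. It shows that Weitz's recursion \cite{weitz} has the best possible worst-case error even where it fails to converge.

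Section~\ref{sec:prelims} sets up the model and sorts the languages into four types. Section~\ref{sec:exact} treats exact evaluation, Section~\ref{sec:estimate} treats estimation, and Section~\ref{sec:bounded} treats platforms that mention each issue only a few times. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Theories, Voters, and Languages}

A \emph{theory} $T$ is a finite set of propositional statements over a listed set $\X$ of variables. A \emph{world} is an assignment $\w\in\{0,1\}^{\X}$. We write $\#T$ for the number of models of $T$ and, when $T$ is consistent, $\mu_T$ for the uniform distribution on them. A voter $v$ has rational preferences $p_v(x)\in[-1,1]$ and gives a world the utility $u_v(\w)=\sum_x p_v(x)(2\w(x)-1)$. All our voters are expected-value voters, so
\[
ut_v(T)=\sum_{x\in\X}p_v(x)\bigl(2\mu_T(x=1)-1\bigr).
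\]
The \emph{single-issue voter} for $x$ has preference $1$ on $x$ and $0$ elsewhere. The \emph{odds} of $x$ are $\mu_T(x=1)/\mu_T(x=0)$. We write $\bar x=1-x$, and $[E]$ for the indicator of a condition $E$.

A \emph{language} $\Gamma$ is a fixed finite set of nonempty Boolean relations. A \emph{$\Gamma$-theory} consists of statements $R(y_1,\dots,y_k)$, where $R\in\Gamma$ and the $y_i$ are variables, not necessarily distinct. Constants and negated variables are not allowed as arguments. We use $\IMP$, $\OR$ and $\NAND$ for the relations $x\to y$, $x\vee y$ and $\neg x\vee\neg y$.

A Boolean operation \emph{preserves} $\Gamma$ if each relation of $\Gamma$ is closed under applying it coordinatewise. These operations include the projections, are closed under composition, and preserve the set of models of every $\Gamma$-theory. Put
\[
g(x,y,z)=x\wedge(y\vee\neg z),\qquad g^*(x,y,z)=x\vee(y\wedge\neg z).
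\]

\begin{definition}
A language is \emph{easy} if it is preserved by negation or is \emph{affine}, that is, preserved by $x\oplus y\oplus z$. A language that is not easy is
\begin{itemize}
\item \emph{implicative} if it is preserved by both $\wedge$ and $\vee$;
\item \emph{one-sided} if it is preserved by $g$ or by $g^*$;
\item \emph{two-sided} otherwise.
\end{itemize}
\end{definition}

For example, $\{\IMP\}$ is implicative. The monotone 2-CNF languages $\{\OR\}$ and $\{\NAND\}$ are one-sided. The languages $\{\IMP,\NAND\}$ and $\{x\wedge y\to z\}$ are two-sided.

Exchanging $0$ with $1$ and negating all preferences changes neither utilities nor the type of a language. We call this \emph{duality}. Note that $g(x,y,x)=x\wedge y$ and that, with $m=x\wedge y\wedge z$,
\begin{equation}\label{eq:xor}
x\oplus y\oplus z=g(x,m,y\vee z)\vee g(y,m,x\vee z)\vee g(z,m,x\vee y).
\end{equation}
So a language preserved by $g$ and $\vee$ is affine. By duality, the four types are disjoint.

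\subsection{Counting and Estimation}

We use the standard classes $\NP$, $\RP$, $\PP$ and $\#P$. Deciding whether at least half of all assignments satisfy a formula is $\PP$-complete. A bounded-error randomized polynomial-time algorithm for an \NP-hard problem implies $\NP=\RP$.

An \emph{FPRAS} is a randomized algorithm that achieves relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. The problem $\BIS$ asks for the number of independent sets of a bipartite graph. Whether it has an FPRAS is open, although Liu and Yin \cite{ly} recently gave a subexponential approximation algorithm.

Let $\|p_v\|=\sum_x|p_v(x)|$, the largest utility that any world can have for $v$. An \emph{estimator with error $\varepsilon$} for $\Gamma$ is a randomized polynomial-time algorithm that, given a consistent $\Gamma$-theory $T$ and a voter $v$, returns a number within $\varepsilon\|p_v\|$ of $ut_v(T)$ with probability at least $3/4$. We amplify success probabilities by taking medians whenever needed. Let $\err(\Gamma)$ be the infimum of the achievable errors. Always answering $0$ shows that $\err(\Gamma)\le1$.

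\subsection{Definable Statements}

We say that $\Gamma$ \emph{defines} a relation $R$ if there is a $\Gamma$-theory, on the arguments of $R$ and auxiliary variables, in which each tuple of $R$ extends to exactly one model and no other tuple extends to a model. Replacing a statement by its definition, with fresh auxiliary variables, changes no counts or utilities. To define $R$ \emph{with constants} is to do so using also statements $y=0$ and $y=1$.

The next lemma is in the tradition of the implementation lemmas of \cite{cks,dgj}. We prove it because we must keep track of both multiplicities and constants.

\begin{lemma}\label{lem:define}
Let $\Gamma$ be a language.
\begin{enumerate}
\item[(a)] If $\Gamma$ is two-sided, it defines $\NAND$ or $\OR$ with constants.
\item[(b)] If $\Gamma$ is two-sided or implicative, it defines $\IMP$.
\item[(c)] If $\Gamma$ is one-sided and preserved by $g$, it defines $\NAND$.
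\end{enumerate}
\end{lemma}

\begin{proof}
We use a construction that goes back to Geiger \cite{geiger}. Take one variable for each entry in the truth table of a $k$-ary operation $f$. The condition that $f$ preserves $\Gamma$ is a $\Gamma$-theory $J_k$, with one statement for each $R\in\Gamma$ and each choice of $k$ tuples of $R$. Throughout the proof, $\Gamma$ is not easy.

\emph{With constants.} In $J_2$, set $f(00)=0$ and $f(11)=1$. The resulting relation on $(f(01),f(10))$ contains $01$ and $10$. It contains $00$ exactly when $\wedge$ preserves $\Gamma$, and $11$ exactly when $\vee$ does. So it is $\NAND$ if only $\wedge$ preserves $\Gamma$, $\OR$ if only $\vee$ does, and disequality if neither does.

In the last case, take $J_3$, set $f(000)=0$, and impose disequality between the entries at complementary arguments. This defines a symmetric relation $Q$ on $(f(100),f(010),f(001))$ that contains the three unit vectors. The tuple $111$ represents $x\oplus y\oplus z$, so it is absent. The tuple $110$ represents $h(x,y,z)=\mathrm{maj}(x,y,\neg z)$. It is absent too, since
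\[
h\bigl(h(x,y,z),h(x,z,y),x\bigr)=x\oplus y\oplus z.
\]
If $000\in Q$, then $Q(x,y,0)$ is $\NAND$. Otherwise $Q(x,y,z)$ defines $\NAND$ with $z$ auxiliary. This proves (a). Together with disequality, $\NAND$ also defines $\IMP$.

Suppose next that $\wedge$ preserves $\Gamma$ but $g$ does not. Choose $R\in\Gamma$ and $r,s,t\in R$ with $g(r,s,t)\notin R$. The tuples $a=r\wedge s\wedge t$, $b=r\wedge t$ and $c=r$ lie in $R$. They satisfy $a\le b\le c$ and $a\oplus b\oplus c=g(r,s,t)$. Put $0,x,y,1$ in the positions of $R$ where $(a_i,b_i,c_i)$ is $000,001,011,111$, respectively. The result is $x\to y$. By \eqref{eq:xor} and duality, we have now defined $\IMP$ with constants in all cases of (b).

\emph{Without constants.} Negation is not a model of $J_1$. If neither constant operation preserves $\Gamma$, the identity is the only model, so $J_1$ defines both constants. Then (b) and (c) follow from the above.

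In case (c), the constant $1$ cannot preserve $\Gamma$. Otherwise $g(1,y,z)=(z\to y)$ would preserve it, and hence so would $y\vee z=((z\to y)\to y)$, contrary to \eqref{eq:xor}. In case (b), if both constants preserve $\Gamma$, then $J_1$ is itself $\IMP$. By duality it remains to treat the case where $0$ preserves $\Gamma$ and $1$ does not.

Here, identifying the two variables of $J_1$ defines the constant $0$. Setting $f(00)=0$ in $J_2$ then defines a relation $S$ on $(f(10),f(01),f(11))$. It contains $000$, $101$ and $011$. It omits $110$, which represents $\oplus$. It contains $100$ and $010$ if $g$ preserves $\Gamma$, and omits both otherwise, because
\[
x\wedge\neg y=g(x,0,y),\qquad g(x,y,z)=x\wedge\neg(z\wedge\neg y).
\]
In case (c), therefore, $S(x,y,0)$ is $\NAND$. In case (b), we define $x\to z$ by $S(x,0,z)$ if $001\in S$, by $S(x,z,z)$ if $111\in S$, and otherwise by $S(x,y,z)$ with $y$ auxiliary.
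\qed
\end{proof}

\section{Complexity of Finding Exact Voter Utility}
\label{sec:exact}

A monotone theory is always consistent, so it cannot reproduce the models of an arbitrary formula. The usual remedy is to make unwanted assignments very unlikely, which leaves a small unknown error. We instead give all unwanted assignments \emph{exactly the same} weight. Their total contribution is then known, and it can stand in for one known model.

\subsection{Simulation by Weighted Independent Sets}

Consider a graph with positive rational vertex weights and a list of pairwise nonadjacent \emph{terminals}. The weight of an independent set is the product of its vertex weights. For an assignment $\w$ to the terminals, let $Z(\w)$ be the total weight of the independent sets that agree with $\w$. The graph \emph{realizes} a function $W$ if $Z=D\cdot W$ for a rational $D>0$. All our constructions compute $D$ along with the graph.

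To multiply realized functions, we glue the graphs at their common terminals and multiply the weights there. To sum out a variable, we remove it from the list of terminals. The first lemma uses hidden vertices to produce higher-order interactions, as is done for Boltzmann machines \cite{younes}.

\begin{lemma}\label{lem:monomial}
Fix $k\ge1$. Given a rational $\rho>0$, one can construct in polynomial time a graph that realizes $\rho^{\bar x_1\cdots\bar x_k}$.
\end{lemma}

\begin{proof}
For $k=1$, use one terminal of weight $1/\rho$. For $k\ge2$, let $A=\bar x_1$, $B=\bar x_2\cdots\bar x_k$ and $w=2/\rho$. Start with terminals of weight $1$. Add two adjacent vertices of weight $w$, joining the first to $x_1$ and the second to $x_2,\dots,x_k$. They contribute
\[
1+wA+wB=(1+w)^{A+B}\,\tau^{AB},\qquad\text{where }\tau=\frac{1+2w}{(1+w)^2}<\rho.
\]
A further vertex of weight $\rho/\tau-1$, joined to all the terminals, contributes $(\rho/\tau)^{AB}$. By induction we can multiply by $(1+w)^{-A}$ and $(1+w)^{-B}$, which leaves $\rho^{AB}$.
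\qed
\end{proof}

A \emph{circuit count} is a function $F(\w)=|\{y:C(\w,y)=1\}|$ on $\{0,1\}^n$, where $n\ge1$, presented by a Boolean circuit $C$.

\begin{lemma}\label{lem:core}
Given a circuit count $F$, one can construct in polynomial time a graph that realizes $1+F$.
\end{lemma}

\begin{proof}
Introducing a variable for each gate gives a 3-CNF formula $\phi(\w,z)$, with $m\ge1$ clauses and $z\in\{0,1\}^r$, such that $F(\w)=|\{z:\phi(\w,z)\}|$. Let $t(\w,z)\in\{0,\dots,m\}$ be the number of violated clauses, and put $P(t)=1+2^r[t=0]$. Then
\begin{equation}\label{eq:flat}
\sum_z P(t(\w,z))=2^r\,(1+F(\w)).
\end{equation}

Let $\delta=1/(m2^{r+3})$. We claim that there are \emph{positive} rationals $c_0,\dots,c_m$ with
\begin{equation}\label{eq:mixture}
P(t)=\sum_{j=0}^m c_j\,\delta^{(t-j)^2}\qquad(t=0,\dots,m).
\end{equation}
The matrix of this linear system is $I+E$, where $\|E\|_\infty\le m\delta=2^{-r-3}$. It is therefore invertible, and the Neumann series gives
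\[
\|c-P\|_\infty\le2\|E\|_\infty\|P\|_\infty\le\tfrac12.
\]
Since $P\ge1$, every $c_j$ is at least $1/2$. The entries of the system have polynomial length, so the $c_j$ can be computed in polynomial time.

Take new Boolean variables $s_1,\dots,s_m$. The function $(t(\w,z)-\sum_j js_j)^2$ is a multilinear integer polynomial of degree at most $6$ in the complements of the variables. Its coefficients and its number of monomials are polynomially bounded. Applying Lemma~\ref{lem:monomial} to each nonconstant monomial, we realize
\[
\delta^{(t(\w,z)-\sum_j js_j)^2}
\]
with terminals $\w,z,s$. Now remove the $s_j$ from the list of terminals, join them into a clique, and multiply the weight of $s_j$ by $c_j/c_0$. An independent set contains at most one $s_j$, so by \eqref{eq:mixture} the new graph realizes $P(t(\w,z))$. Summing out $z$ and using \eqref{eq:flat} completes the proof.
\qed
\end{proof}

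\subsection{Removing the Weights}

We need two standard gadgets. For each integer $a\ge1$ there are a graph $B_a$ with exactly $a$ independent sets and an $\{\IMP\}$-theory $I_a$ with exactly $a$ models, each on $O(\log a)$ vertices or variables. For $a=1$ both are empty. Adding an isolated vertex or a free variable doubles the count. To increase the count by one, add a vertex adjacent to all the others, or a variable implied by each of the others.

To place $I_a$ \emph{below} a variable $x$ is to add a fresh copy of $I_a$, together with $y\to x$ for each of its variables $y$. This multiplies each model with $x=1$ by $a$ and each other model by $1$. Placing it \emph{above} $x$ uses $x\to y$ instead, and multiplies the models with $x=0$ by $a$.

\begin{lemma}\label{lem:compile}
Let $\Gamma$ be two-sided, and put $\kappa=1$, or let $\Gamma$ be one-sided and preserved by $g$, and put $\kappa=1/2$. Given a circuit count $F$ on $x_1,\dots,x_n$, let $\pi$ be the distribution proportional to $1+F$. One can construct in polynomial time a consistent $\Gamma$-theory $T'$ with distinct variables $\hat x_1,\dots,\hat x_n$ such that
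\[
\mu_{T'}(\hat x_i=1)=\kappa\,\pi(x_i=1)\qquad(i=1,\dots,n).
\]
In the two-sided case, the joint distribution of the $\hat x_i$ is exactly $\pi$.
\end{lemma}

\begin{proof}
\emph{One-sided case.} Apply Lemma~\ref{lem:core} to $F$ with its inputs complemented, so that the $i$th terminal is absent with probability $\pi(x_i=1)$. Double the weight of that terminal and give it a pendant neighbor $\hat x_i$ of weight $1$. The distribution of the terminals is unchanged, and $\hat x_i$ is present with probability $\pi(x_i=1)/2$.

For each vertex of nonintegral weight $a/b$, change its weight to $a$ and give it a pendant neighbor of weight $b-1$. This preserves the distribution on the old vertices and makes all weights positive integers. Next replace each vertex of weight $a$ by a copy of $B_{a+1}$, and join two copies completely when the original vertices were adjacent. The $a$ nonempty independent sets of a copy represent the presence of the original vertex. Each $\hat x_i$ remains a single vertex. Finally, express the edges as $\NAND$ statements and apply Lemma~\ref{lem:define}(c).

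\emph{Two-sided case.} By Lemma~\ref{lem:define}(a) and duality, we may fix a definition of $\NAND$ with constants. For $b\in\{0,1\}$, let $e_b=1$ if the all-$b$ world satisfies every statement of this definition other than the constant statements, and let $e_b=0$ otherwise. Put
\[
W(\w)=2+2F(\w)-e_0[\w=0^n]-e_1[\w=1^n].
\]
Then $W-1$ is a circuit count, so Lemma~\ref{lem:core} gives a graph that realizes $W$. Adding a disjoint edge if necessary, we may assume that the graph has an edge. Call its terminals $\hat x_i$.

Express the edges as $\NAND$ statements. For each vertex of weight $a/b$, place $I_a$ below it and $I_b$ above it. Each $\w$ now extends to $D\cdot W(\w)$ models, for a known rational $D$. Adding a disjoint copy of a suitable $I_c$ makes $D$ an integer. Replace each $\NAND$ statement by the fixed definition.

To remove the constants, add two variables $\bot$ and $\top$, with $\bot\to y$ and $y\to\top$ for every existing variable $y$. Replace each statement $y=0$ by $y\to\bot$, and each $y=1$ by $\top\to y$. The models with $(\bot,\top)=(0,1)$ are the previous models. The only other possible models are the two constant worlds, and the all-$b$ world is a model exactly when $e_b=1$.

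Now place $I_D$ below $\bot$ and another $I_D$ above $\top$. This multiplies the constant models by $D$ and the others by $1$. Hence $\w$ extends to exactly
\[
D\bigl(W(\w)+e_0[\w=0^n]+e_1[\w=1^n]\bigr)=2D\,(1+F(\w))
\]
models. Replacing the implications by means of Lemma~\ref{lem:define}(b) gives $T'$.
\qed
\end{proof}

\subsection{Utility-Preserving Reductions}

\begin{theorem}\label{thm:exact}
Let $\Gamma$ be one-sided or two-sided. Given an arbitrary theory $T$, a model $\w_0$ of $T$, and a voter $v$, one can construct in deterministic polynomial time a consistent $\Gamma$-theory $T'$ and a voter $v'$ such that
\[
ut_{v'}(T')=ut_v(T).
\]
The theory $T'$ does not depend on $v$.
\end{theorem}

\begin{proof}
By duality we may assume that Lemma~\ref{lem:compile} applies. For each variable $x$ of $T$, add a variable $x'$ and the statement $x'\leftrightarrow\neg x$, and extend $\w_0$ accordingly. Let $N$ be the new number of variables. Let $F(\w)$ count the pairs $(b,y)\in\{0,1\}\times\{0,1\}^N$ such that
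\[
(b=0\text{ and }\w\models T)\quad\text{or}\quad(b=1,\ y\models T\text{ and }y\ne\w_0).
\]
Then $1+F(\w)=2^N[\w\models T]+\#T$. So $\pi$ is the equal mixture of $\mu_T$ and the uniform distribution, and
\[
\pi(x=1)-\pi(x'=1)=\tfrac12\bigl(2\mu_T(x=1)-1\bigr).
\]
In the theory given by Lemma~\ref{lem:compile}, put preference $p_v(x)$ on $\hat x$, preference $-p_v(x)$ on $\hat x'$, and $0$ elsewhere. The resulting utility is
\[
\sum_x2\kappa\,p_v(x)\bigl(\pi(x=1)-\pi(x'=1)\bigr)=\kappa\cdot ut_v(T).
\]
Taking $1/\kappa$ disjoint copies of the theory and the preferences gives $T'$ and $v'$.
\qed
\end{proof}

Requiring a known model does not make the original problem easier. For a formula $\phi$ on $y\in\{0,1\}^n$ and an integer $1\le a\le2^n$, read $y$ as a binary number and let
\[
T_{\phi,a}=\{(x\wedge\phi(y))\vee(\neg x\wedge y<a)\}.
\]
The all-$0$ world is a model, and the single-issue voter for $x$ has utility $(\#\phi-a)/(\#\phi+a)$.

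\begin{corollary}
Let $\Gamma$ be one-sided or two-sided. Given a consistent $\Gamma$-theory $T$ and a voter $v$, computing $ut_v(T)$ is $\#P$-hard with a single query, and deciding whether $ut_v(T)\ge0$ is \PP-complete under many-one reductions.
\end{corollary}

\begin{proof}
For hardness, apply Theorem~\ref{thm:exact} to $T_{\phi,a}$ with $a=2^{n-1}$. For membership, clear the denominators of the preferences. Then $\sum_{\w\models T}u_v(\w)$ is a difference of two $\#P$ functions, and testing whether such a difference is nonnegative is in \PP.
\qed
\end{proof}

The same theories show what extending Theorem~\ref{thm:exact} to the other two types would entail. For an easy language, it would make $\#P$ computable in polynomial time (see the proof of Theorem~\ref{thm:estimate}). For an implicative language, taking $a=1$ and using Lemma~\ref{lem:bis} below, an FPRAS for $\BIS$ would imply $\NP=\RP$.

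\section{Complexity of Estimating Voter Utility}
\label{sec:estimate}

A voter may well be content with a rough value. We now determine how rough it has to be.

\subsection{One-Sided and Two-Sided Languages}

\begin{lemma}\label{lem:half}
Every one-sided language has a deterministic estimator with error $1/2$.
\end{lemma}

\begin{proof}
By duality, assume that $g$, and hence $\wedge$, preserves the language. A consistent theory is then equivalent to a Horn formula, and unit propagation finds its least model $a$. If $a(x)=1$, then $2\mu_T(x=1)-1=1$.

If $a(x)=0$, we claim that $\mu_T(x=1)\le1/2$. We may assume that some model has $x=1$; let $b$ be the least such model. Every model $c$ with $c(x)=1$ satisfies $a\le b\le c$, so $g(c,a,b)=a\oplus b\oplus c$ is a model with $x=0$. This map is injective, which proves the claim. Thus $2\mu_T(x=1)-1$ lies in $[-1,0]$, and we estimate it by $-1/2$.
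\qed
\end{proof}

\begin{lemma}\label{lem:lower}
Unless $\NP=\RP$, no one-sided language has an estimator with constant error below $1/2$, and no two-sided language has one with constant error below $1$. This holds even for single-issue voters.
\end{lemma}

\begin{proof}
By duality we may assume that Lemma~\ref{lem:compile} applies. Given a formula $\phi$, use one input $x$, with $F(0)=K$ and $F(1)=K^2\cdot\#\phi$ for a large constant $K$. The odds of $x$ under $\pi$ are $1/(1+K)$ if $\phi$ is unsatisfiable, and at least $K/2$ otherwise. As $K$ grows, the utility of the single-issue voter for $\hat x$ therefore tends to $-1$ in the first case and to $2\kappa-1$ in the second, uniformly in $\phi$. Any estimator with constant error below $\kappa$ separates the two cases for a suitable $K$.
\qed
\end{proof}

\subsection{Implicative Languages}

\begin{lemma}\label{lem:bis}
For an implicative language $\Gamma$, the following are equivalent:
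\begin{enumerate}
\item[(i)] $\BIS$ has an FPRAS;
\item[(ii)] every error $\varepsilon>0$ is achievable in time polynomial in the input size and $1/\varepsilon$;
\item[(iii)] $\Gamma$ has an estimator with some constant error $\varepsilon<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Dyer, Goldberg and Jerrum \cite{dgj} show that model counting for any language preserved by $\wedge$ and $\vee$ has an FPRAS if $\BIS$ does. Adding the statement $x=1$ keeps us within this class. So (i) lets us approximate both $\#(T\cup\{x=1\})$ and $\#T$, which gives (ii). Clearly (ii) implies (iii).

Assume (iii). By Lemma~\ref{lem:define}(b), the estimator applies to $\{\IMP\}$-theories. Let $T$ be such a theory on $n$ variables, and let $r$ be the odds of a variable $x$. Both constant worlds are models, so $2^{-n}\le r\le2^n$. For a positive rational $s=a/b$, take $k$ copies of $T$ that share only $x$, and place $I_{b^k}$ below $x$ and $I_{a^k}$ above $x$. The single-issue voter for $x$ now has utility
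\[
\frac{(r/s)^k-1}{(r/s)^k+1}.
\]
Given a rational $\eta\in(0,1)$, choose $k=O(1/\eta)$ with $(1+\eta)^k>(1+\varepsilon)/(1-\varepsilon)$. The estimate is then positive if $r\ge(1+\eta)s$, and negative if $r\le s/(1+\eta)$.

Run this test for $s=(1+\eta)^j$ with $|j|=O(n/\eta)$, over a range wide enough that the first estimate is positive and the last is negative. For some $j$, the estimate is positive at $j$ and nonpositive at $j+1$. Then $(1+\eta)^{j-1}<r<(1+\eta)^{j+2}$, so we know $r$ within a factor $(1+\eta)^2$.

We finish by self-reduction \cite{jvv}. We have $\#T=(1+r)\cdot\#T_0$, where $T_0$ results from deleting $x$, every variable that implies $x$ through a chain of statements, and all statements on these variables. At most $n$ repetitions give $\#T$ within a factor $(1+\eta)^{2n}$, which yields an FPRAS. Complementing the variables on one side turns the independent sets of a bipartite graph into the models of an $\{\IMP\}$-theory, so (i) follows.
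\qed
\end{proof}

\begin{theorem}\label{thm:estimate}
Assume $\NP\ne\RP$. For every finite Boolean language $\Gamma$,
\[
\err(\Gamma)=
\begin{cases}
0&\text{if $\Gamma$ is easy,}\\
1/2&\text{if $\Gamma$ is one-sided,}\\
1&\text{if $\Gamma$ is two-sided.}
\end{cases}
\]
If $\Gamma$ is implicative, then $\err(\Gamma)=0$ if $\BIS$ has an FPRAS, and $\err(\Gamma)=1$ otherwise.
\end{theorem}

\begin{proof}
If negation preserves $\Gamma$, every utility is $0$. If $\Gamma$ is affine, Gaussian elimination computes every utility exactly. Lemmas~\ref{lem:half}, \ref{lem:lower} and \ref{lem:bis} cover the other cases.
\qed
\end{proof}

\section{Complexity of Evaluating Sparse Platforms}
\label{sec:bounded}

Our reductions so far may mention one issue many times. Let $\err_\Delta(\Gamma)$ be the optimal error when each variable occurs in at most $\Delta$ statements. For $\Gamma=\{\NAND\}$ this concerns independent sets in graphs of maximum degree $\Delta$. We treat the more general \emph{hard-core distribution}, which gives an independent set $S$ probability proportional to $\lambda^{|S|}$. Our voters correspond to $\lambda=1$. The \emph{marginal} of a vertex is the probability that it belongs to $S$.

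Fix $\Delta\ge3$ and a rational $\lambda>0$. Put $d=\Delta-1$ and
\[
f(s)=\frac{\lambda}{(1+s)^d},\qquad q(s)=\frac{s}{1+s}.
\]
Define $\ell_0=0$, $h_0=\lambda$, $\ell_{k+1}=f(h_k)$ and $h_{k+1}=f(\ell_k)$. Since $f$ is decreasing, the intervals $[\ell_k,h_k]$ are nested. They shrink to an interval $[r^-,r^+]$ with $r^\pm=f(r^\mp)>0$. Put
\[
\alpha^\pm=\frac{r^\pm}{1+r^++r^-},\qquad e(\Delta,\lambda)=\alpha^+-\alpha^-.
\]
The numbers $\alpha^\pm$ are the extreme marginals on the infinite $\Delta$-regular tree. It is known that $r^-<r^+$ exactly when $\lambda>\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$ \cite{kelly,sly}. For $\lambda=1$ this means $\Delta\ge6$. Numerically, $e(\Delta,1)$ is about $0.373$, $0.447$ and $0.475$ for $\Delta=6,7,8$.

\subsection{An Upper Bound on the Error}

We use the following calculus fact twice.

\begin{lemma}\label{lem:calculus}
Let $H$ be smooth on $[0,\infty)$ with $H'<0$, and let $\psi(s)=-sH'(s)$. Suppose that $(1+s)\psi'(s)/\psi(s)$ is strictly decreasing for $s>0$. If $0<\ell\le h$ and $\psi(\ell)\le\psi(h)$, then
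\[
H(s)-H(t)\le H(\ell)-H(h)\qquad\text{whenever }0\le s\le\ell\text{ and }0\le t\le sh/\ell.
\]
\end{lemma}

\begin{proof}
Let $\rho=h/\ell$. The case $\rho=1$ is immediate, so let $\rho>1$. The derivative $\psi'$ vanishes at most once, and can change sign only from positive to negative. Since $\psi(\ell)\le\psi(h)$, it follows that $\psi$ increases on $(0,\ell]$. For $0<z\le\ell$ we have $z\le\rho z\le h$, so $\psi(\rho z)\ge\min\{\psi(z),\psi(h)\}=\psi(z)$. The derivative of $H(z)-H(\rho z)$ is $(\psi(\rho z)-\psi(z))/z\ge0$. Hence $H(s)-H(t)\le H(s)-H(\rho s)\le H(\ell)-H(h)$.
\qed
\end{proof}

The algorithm in the next proof, and the two inequalities \eqref{eq:region}, are due to Weitz \cite{weitz}; we include their derivation. What we add is the sharp additive bound at the root.

\begin{lemma}\label{lem:interval}
Fix $\eta>0$. Given a graph $G$ of maximum degree at most $\Delta$ and a vertex $x$, one can compute in deterministic polynomial time an interval of length at most $e(\Delta,\lambda)+\eta$ that contains the marginal of $x$.
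\end{lemma}

\begin{proof}
Let $y_1,\dots,y_j$ be the neighbors of $x$, and let $G_i=G-\{x,y_1,\dots,y_{i-1}\}$. Write $Z$ for the total weight of the independent sets of a graph. Then $Z(G_i)/Z(G_{i+1})=1+\odds(G_i,y_i)$, so
\[
\odds(G,x)=\lambda\,\frac{Z(G_{j+1})}{Z(G_1)}=\frac{\lambda}{\prod_i\bigl(1+\odds(G_i,y_i)\bigr)}.
\]
Each $y_i$ has degree at most $d$ in $G_i$. At depth $0$, bound the odds by $[0,\lambda]$. At depth $k+1$, bound them by $[\lambda/\prod_i(1+t_i),\ \lambda/\prod_i(1+s_i)]$, where $[s_i,t_i]$ is the depth-$k$ interval for $(G_i,y_i)$.

\emph{Vertices of degree at most $d$.} Let $\Reg_k$ be the set of pairs $(s,t)$ with $0\le s\le t\le\lambda$ and
\begin{equation}\label{eq:region}
t\,\ell_k\le s\,h_k,\qquad\frac{1+t}{1+s}\le\frac{1+h_k}{1+\ell_k}.
\end{equation}
This set contains $(0,0)$. It is convex in the coordinates $\log(1+s)$ and $\log(1+t)$, because $a\mapsto\log(1+\rho(\exp(a)-1))$ is concave on $a\ge0$ for $\rho\ge1$.

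We claim that the depth-$k$ interval of a vertex of degree at most $d$ lies in $\Reg_k$. This is clear for $k=0$. For the induction step, pad the list of pairs $(s_i,t_i)$ with copies of $(0,0)$ to length $d$, and average in the logarithmic coordinates. This shows that the new interval is $[f(t),f(s)]$ for some $(s,t)\in\Reg_k$. By \eqref{eq:region}, $f(s)/f(t)\le\rho$, where $\rho=h_{k+1}/\ell_{k+1}$. This is the first required inequality.

For the second, suppose that $s\ge\ell_k$. Then $f(s)\le h_{k+1}$, so
\[
\frac{1+f(s)}{1+f(t)}\le\frac{1+f(s)}{1+f(s)/\rho}\le\frac{1+h_{k+1}}{1+\ell_{k+1}}.
\]
If instead $s<\ell_k$, apply Lemma~\ref{lem:calculus} to $H=\log(1+f)$, $\ell=\ell_k$ and $h=h_k$. Here $\psi(s)=d\,q(s)\,q(f(s))$, and $(1+s)\psi'/\psi=1/s-d/(1+f(s))$ is strictly decreasing. Moreover,
\[
\psi(\ell_k)=d\,q(\ell_k)\,q(h_{k+1})\le d\,q(\ell_{k+1})\,q(h_k)=\psi(h_k).
\]
The lemma gives the second inequality, and the claim follows.

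\emph{The root.} Now let
\[
H(s)=q\bigl(\lambda(1+s)^{-\Delta}\bigr)=\frac{f(s)}{1+s+f(s)},
\]
so that $H(r^\mp)=\alpha^\pm$. Run the recursion to depth $k+1$ at $x$ and convert the odds to probabilities. Padding to length $\Delta$ and averaging as before, we see that the resulting interval is $[H(t),H(s)]$ for some $(s,t)\in\Reg_k$.

The compact sets $\Reg_k$ decrease to the set $\Reg_\infty$ defined with $r^-,r^+$ in place of $\ell_k,h_k$. It therefore suffices to prove that $H(s)-H(t)\le\alpha^+-\alpha^-$ on $\Reg_\infty$. A constant depth, depending only on $\Delta$, $\lambda$ and $\eta$, will then do.

If $s\le r^-$, use Lemma~\ref{lem:calculus} with $\ell=r^-$ and $h=r^+$. This time
\[
\psi(s)=\Delta\,q(s)H(s)(1-H(s))=\frac{\Delta\,s\,f(s)}{(1+s+f(s))^2}.
\]
The last expression is symmetric in $s$ and $f(s)$, so $\psi(r^-)=\psi(r^+)$. Also $(1+s)\psi'/\psi=1/s-\Delta(1-2H(s))$ is strictly decreasing. The lemma gives the bound.

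If $s\ge r^-$, put $z^\pm=\lambda(1+r^\mp)^{-\Delta}=r^\pm/(1+r^\mp)$ and $\rho=z^+/z^-$. Let $z=\lambda(1+s)^{-\Delta}\le z^+$. The second inequality defining $\Reg_\infty$ gives $H(s)-H(t)\le q(z)-q(z/\rho)$. The derivative of the right side with respect to $z$ is
\[
\frac{(\rho-1)(\rho-z^2)}{(1+z)^2(\rho+z)^2}.
\]
It is nonnegative on $[0,z^+]$, because $(z^+)^2=\rho\,q(r^+)\,q(r^-)<\rho$. Hence $H(s)-H(t)\le q(z^+)-q(z^-)=\alpha^+-\alpha^-$.
\qed
\end{proof}

\subsection{A Matching Lower Bound}

We use Sly's gadget \cite[Theorem~2.1]{sly}, which was extended to all $\lambda>\lambda_c(\Delta)$ in \cite{ggsvy,gsv16,cai}. We state it in the form of \cite[Definition~6]{cai}. Let $q^\pm=q(r^\pm)$.

\begin{lemma}[\cite{sly,ggsvy,gsv16,cai}]\label{lem:sly}
Let $\lambda>\lambda_c(\Delta)$. Given $t$ and $\varepsilon>0$, a randomized algorithm constructs, in time polynomial in $t$ and $1/\varepsilon$, a graph $K$ of maximum degree at most $\Delta$. The graph has disjoint sets $U^+,U^-$ of $t$ \emph{ports} each, all of degree at most $\Delta-1$, and each of its independent sets has a \emph{phase} $Y\in\{+,-\}$. With probability at least $3/4$, the hard-core distribution on $K$ satisfies the following.
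\begin{enumerate}
\item Each phase has probability at least $1/\mathrm{poly}(t,1/\varepsilon)$.
\item Given $Y=\sigma$, the probability of each assignment to the ports is within a factor $1\pm\varepsilon$ of its probability under the product distribution with marginals $q^+$ on $U^\sigma$ and $q^-$ on $U^{-\sigma}$.
\end{enumerate}
\end{lemma}

Sly connects copies of $K$ so that their phases form a maximum cut. We connect them so that the phase of one copy answers an \NP-hard question, and then read that phase at a single vertex.

\begin{lemma}\label{lem:switch}
Let $\lambda>\lambda_c(\Delta)$ and $0<\eta<e(\Delta,\lambda)/2$. Given a graph of maximum degree at most $\Delta$ and a vertex $x$, it is \NP-hard under randomized reductions to distinguish a marginal of at least $\alpha^+-\eta$ from a marginal of at most $\alpha^-+\eta$.
\end{lemma}

\begin{proof}
We reduce from deciding whether a graph $(V,E)$ has independence number $a\ge k$, where $1\le k\le|V|$. Over Boolean variables $z$ and $(y_u)_{u\in V}$, consider
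\[
Q=(2k-1)z+2(1-z)\sum_{u\in V}y_u-4\sum_{uw\in E}y_uy_w.
\]
Its maximum is $2k-1$ when $z=1$, and $2a$ when $z=0$. So all maximizers have $z=0$ if $a\ge k$, and all have $z=1$ otherwise.

Introduce $m=|V|+2$ signs $\sigma_0,\sigma_1,(\sigma_u)_{u\in V}$, and substitute $z=(1-\sigma_0\sigma_1)/2$ and $y_u=(1+\sigma_0\sigma_u)/2$. Up to an additive constant, $4Q$ becomes
\[
L(\sigma)=\sum_{i<j}c_{ij}\sigma_i\sigma_j,
\]
with integers $c_{ij}$ of absolute value $O(m)$. Call $\sigma$ \emph{good} if it maximizes $L$ and $\sigma_0=+$. Good vectors exist, since $L(-\sigma)=L(\sigma)$. They all have $\sigma_1=+$ if $a\ge k$, and they all have $\sigma_1=-$ otherwise.

Let $M=m^2$. Apply Lemma~\ref{lem:sly} with $\varepsilon=m^{-2}$ and a sufficiently large $t=O(m^4)$, and assume that it succeeds. Take one copy $K_i$ for each sign. Using no port twice, make the following additions.
\begin{itemize}
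\item If $c_{ij}<0$, add $M|c_{ij}|$ edges between $U_i^+$ and $U_j^+$, and as many between $U_i^-$ and $U_j^-$.
\item If $c_{ij}>0$, add $Mc_{ij}$ edges between $U_i^+$ and $U_j^-$, and as many between $U_i^-$ and $U_j^+$.
\item Attach a new pendant vertex to each of $M$ ports in $U_0^-$.
\item Join a new vertex $x$ to $\Delta$ ports in $U_1^-$.
\end{itemize}
The maximum degree is at most $\Delta$. Define constants $\beta,\gamma>1$ by
\[
\beta^2=\frac{(1-q^+q^-)^2}{(1-(q^+)^2)(1-(q^-)^2)},\qquad
\gamma^2=\frac{1+\lambda(1-q^-)}{1+\lambda(1-q^+)}.
\]

Fix a vector $\sigma$ of phases. Treating the ports as independent changes the total weight by a factor $(1\pm\varepsilon)^m=1+o(1)$. Up to factors independent of $\sigma$, each pair of edges then contributes $\beta^{\mathrm{sgn}(c_{ij})\sigma_i\sigma_j}$, and each pendant vertex contributes $\gamma^{\sigma_0}$. Hence the probability of $\sigma$ is proportional to
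\[
(1+o(1))\,\Bigl(\prod_i\Pr\nolimits_K[Y=\sigma_i]\Bigr)\,\beta^{ML(\sigma)}\,\gamma^{M\sigma_0}\,\bigl(1+\lambda(1-q^{-\sigma_1})^\Delta\bigr).
\]
The two terms of the last factor correspond to $x$ being absent and present, and the estimate holds for each separately. Since $1-q^\mp=1/(1+r^\mp)$, the marginal of $x$ given $\sigma$ is $\alpha^{\sigma_1}+o(1)$.

The product of the phase probabilities is at least $\exp(-O(m\log m))$. So the probability of any vector that is not good is at most $\exp(O(m\log m)-\Omega(m^2))$ times that of a good one. Summing over at most $2^m$ vectors, we find that $\sigma$ is good with probability $1-o(1)$. The marginal of $x$ is therefore $\alpha^++o(1)$ if $a\ge k$, and $\alpha^-+o(1)$ otherwise. Instances of bounded size can be solved directly.
\qed
\end{proof}

\subsection{The Optimal Error}

\begin{theorem}\label{thm:hardcore}
Assume $\NP\ne\RP$, and fix $\Delta\ge3$ and a rational $\lambda>0$. The infimum of the additive errors with which hard-core marginals on graphs of maximum degree at most $\Delta$ can be estimated in randomized polynomial time is $e(\Delta,\lambda)/2$. Every larger constant error can be achieved deterministically.
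\end{theorem}

\begin{proof}
For the upper bound, return the midpoint of the interval from Lemma~\ref{lem:interval}. The lower bound is trivial if $e(\Delta,\lambda)=0$, and follows from Lemma~\ref{lem:switch} otherwise.
\qed
\end{proof}

\begin{theorem}\label{thm:sparse}
Assume $\NP\ne\RP$. Let $\Delta\ge3$ and $\emptyset\ne\Gamma\subseteq\{\IMP,\OR,\NAND\}$.
\begin{enumerate}
\item If $\Gamma=\{\OR\}$ or $\Gamma=\{\NAND\}$, then $\err_\Delta(\Gamma)=e(\Delta,1)$.
\item If $\Gamma=\{\IMP\}$, then $\err_\Delta(\Gamma)$ is $0$ if $\BIS$ has an FPRAS, and $1$ otherwise.
\item If $|\Gamma|\ge2$, then $\err_\Delta(\Gamma)=1$. Moreover, without any complexity assumption, Theorem~\ref{thm:exact} holds with each variable of $T'$ in at most three statements.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, take $\Gamma=\{\NAND\}$ by duality. A statement $\NAND(x,x)$ forces $x=0$, and we delete such variables. The remaining models are the independent sets of a graph of maximum degree at most $\Delta$. An error of $\varepsilon/2$ in each marginal gives an error of at most $\varepsilon\|p_v\|$ in the utility, and the converse holds for single-issue voters. So Theorem~\ref{thm:hardcore} applies.

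For parts 2 and 3, give each occurrence of a repeated variable its own copy, and join the copies in a cycle of implications. Put the voter's preference on one copy. If $\IMP\notin\Gamma$, replace each step $x\to x'$ of the cycle by $\NAND(x,y)$ and $\OR(y,x')$, with $y$ fresh. In both versions the copies are forced to be equal, and each $y$ is forced to be their complement. Utilities are thus unchanged, and each variable occurs in at most three statements. The languages in part 3 are two-sided, so Theorems~\ref{thm:exact} and \ref{thm:estimate} finish the proof.
\qed
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

Simple promises do little for a voter who wants an exact answer: monotone two-issue statements can reproduce the utility of any platform with a known model. They do help a voter who will accept an estimate, and so does a limit on how often each issue is mentioned. Assuming $\NP\ne\RP$, we have measured both effects exactly, apart from the dependence on $\BIS$.

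Questions that remain open include:
\begin{itemize}
\item whether $\BIS$ has an FPRAS, which would settle the implicative case;
\item whether Theorem~\ref{thm:exact} holds when $T$ is only promised to be consistent;
\item whether it holds for monotone 2-CNF with at most six statements per variable;
\item the value of $\err_\Delta(\Gamma)$ for monotone clauses of length three or more;
\item the optimal error for a voter who weighs all issues equally.
\end{itemize}

\end{document}
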